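# TWO-SAMPLE TESTING WITH HIDDEN BATCHES ON COMPACT MANIFOLDS: MINIMAX RATES AND NASH'S CONSTANT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Observations are often collected in batches whose labels are later lost. We determine what this costs in two-sample testing on a closed $d$-dimensional manifold. The two samples are independent, each batch is drawn from its own random law, and at most a known fraction $\tau\to0$ of the pairs within a sample share a batch. For densities with a known bound whose difference has Sobolev smoothness $s$, the minimax $L^2$ separation rate is $n^{-2s/(4s+d)}\vee\tau^{s/(2s+d)}$. Hidden batches of size two can therefore slow testing to the rate of density estimation.

When the second term dominates, we find the exact constant. Against i.i.d. alternatives it is the best constant in Nash's inequality for probability densities. Against batched alternatives it is the value of a related extremal problem. One resampling-free test with finite-sample level attains both constants without knowing the smoothness. It combines diffusion kernels with weights of both signs. For $s=1$ and $n\tau$ bounded below, an MMD test with an invariant positive definite kernel on a homogeneous manifold and a nonrandom critical value needs $1/\tau$ to be larger by a factor exponential in $d$ for its errors to vanish.

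## 1 INTRODUCTION

Anonymous (2027) compares groups of homing pigeons using diffusion kernels on the circle. The birds came from several release sites, but the archive does not say which bird came from which site. That paper notes that its $p$-values cannot account for this structure. The same difficulty arises when laboratory batches are pooled or a data set contains unmarked near-duplicates. Observations from one batch tend to lie close together, and an excess of close pairs is exactly what a kernel test measures. We ask which differences remain detectable, and which kernel detects them.

For independent observations with smoothness $s$, the separation rate is $n^{-2s/(4s+d)}$ (Ingster, 1987), faster than the estimation rate $n^{-s/(2s+d)}$. Tests based on the maximum mean discrepancy (MMD; Gretton et al., 2012) attain it, and adapt to $s$ up to an iterated logarithm (Li and Yuan, 2024; Schrab et al., 2023). Cheng and Xie (2024) treat manifold data. Anonymous (2027) describes how local efficiency changes with diffusion time. The wild bootstrap of Chwialkowski et al. (2014) allows dependence, but locates it through the time order.

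The closest result on lost labels is due to Garg et al. (2023). They take two draws from each of many fixed, unequal distributions on a finite alphabet. They show that testing uniformity of the average at constant separation needs a linear number of observations once the draws are pooled. Hutter (2022) tests for dependence in shuffled data. A recent study of hidden pairing (arXiv:2612.23593) obtains the parametric rate for separation in the mean distance of a given kernel. These results do not give the separation radius over a smoothness class.

Our lower bounds develop two classical observations. A Poisson cluster process with Poisson cluster sizes is also a Poisson process with random intensity (Bartlett, 1964). For clusters of size at most two, the corresponding identity is only formal, because it requires a Gaussian intensity (Kemp and Kemp, 1966). We make it quantitative for bounded batch sizes by moment matching, a device familiar from functional estimation (Lepski et al., 1999). Convex duality then matches the least favourable batch laws to the best kernel.

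We obtain the minimax rate for every $s>0$, every $d$ and every sequence $\tau\to0$. In the batch-dominated regime we obtain the exact detection boundary over all tests, and attain it adaptively. Section 2 defines the model and the test. Section 3 states the results, and the appendix proves them.

## 2 METHODOLOGY

### 2.1 GEOMETRIC SETUP AND HIDDEN BATCHES

Let $M$ be a smooth, closed, connected Riemannian manifold of dimension $d$, with its metric scaled to have volume one. Let $(\lambda_j,\varphi_j)_{j\ge0}$ be the eigenpairs of $-\Delta$, and let $p_a(x,y)=\sum_je^{-a\lambda_j}\varphi_j(x)\varphi_j(y)$ be the diffusion kernel. We identify laws with their densities. On $M$ and on $\mathbb R^d$, respectively, put

$$|f|_r^2=\sum_j\lambda_j^r\langle f,\varphi_j\rangle^2,\qquad |g|_r^2=(2\pi)^{-d}\int|\xi|^{2r}|\hat g(\xi)|^2\,d\xi .$$

Thus $|\cdot|_0=\|\cdot\|_2$. The associated bilinear forms are written $\langle\cdot,\cdot\rangle_r$.

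A sample $X_1,\dots,X_n$ is **$\tau$-batched with marginal $P$** if it arises as follows. The indices are partitioned into batches $I$ of sizes $n_I$ satisfying

$$\sum_I\frac{n_I(n_I-1)}{n(n-1)}\le\tau. \tag{1}$$

The batches receive independent random probability measures $\mu_I$ with $\mathbb E\mu_I=P$. Given these measures, the observations are independent, with $X_i\sim\mu_I$ for $i\in I$. The partition and the laws of the $\mu_I$ are unknown.

We call the left side of (1) the *overlap*. Its reciprocal is an effective number of batches. The model includes site effects, exact duplicates and perturbed duplicates. Batches of size at most $b$ satisfy (1) with $\tau=(b-1)/(n-1)$, and $\tau=0$ means i.i.d. sampling.

Fix $B>1$, $s,R>0$ and $\alpha\in(0,1/2)$. We observe two independent samples $X,Y$ of size $n\ge2$ with marginal densities $P,Q\le B$, and write $f=P-Q$.

- The null $\mathcal H_0$ consists of $\tau$-batched samples with $f=0$.
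- For $\gamma\in\{0,1\}$, the alternative $\mathcal A_\gamma(\rho)$ consists of $\gamma\tau$-batched samples with $|f|_s\le R$ and $\|f\|_2\ge\rho$.

The case $\gamma=1$ allows batches under both hypotheses. The case $\gamma=0$ measures the cost of protection against batches when the data are in fact independent, in the spirit of design sensitivity (Rosenbaum, 2004). The minimax radius $\rho_\gamma$ is the infimum of those $\rho$ for which some test has both worst-case errors at most $\alpha$.

### 2.2 STATISTIC AND CRITICAL VALUE

Let $K$ be a continuous symmetric kernel, not necessarily positive definite. We use the usual unbiased MMD formula

$$U(K)=\frac1{n(n-1)}\sum_{i\ne j}\{K(X_i,X_j)+K(Y_i,Y_j)\}-\frac2{n^2}\sum_{i,j}K(X_i,Y_j).$$

Write $K[\mu,\nu]=\iint K\,d\mu\,d\nu$ and $K[\mu]=K[\mu,\mu]$. The contribution of a batch is controlled by

$$\Lambda_M(K)=\max\{0,\ \sup_\mu K[\mu]\},$$

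where $\mu$ ranges over probability measures on $M$. Let $\|K\|_1=\sup_x\int|K(x,y)|\,dy$, let $\|K\|_2$ be the $L^2(M\times M)$ norm, and put

$$v=\tau+1/n,\qquad S(K)=6Bv\|K\|_2+6B\tau\|K\|_1+2\tau^{3/4}n^{-1/2}\|K\|_\infty .$$

The single-kernel test rejects when

$$U(K)>2\tau\Lambda_M(K)+S(K)/\sqrt\alpha. \tag{2}$$

By Lemma A.1, it has level $\alpha$ on $\mathcal H_0$ for every $n$.

### 2.3 SIGNED MULTISCALE TEST

For a finite sum $w(u)=\sum_\ell c_\ell e^{-a_\ell u}$ with $a_\ell>0$, and a scale $h>0$, define

$$K_{w,h}=\sum_\ell c_\ell\,p_{a_\ell h^2},\qquad\text{so that}\qquad K_{w,h}[f]=\sum_jw(h^2\lambda_j)\langle f,\varphi_j\rangle^2. \tag{3}$$

Fix an enumeration $w_1,w_2,\dots$ of the sums with rational $a_\ell$ and $c_\ell$. For $\tau>0$, let $h_k=2^{-k}(\tau/v)^{2/d}$.

The **signed multiscale test** applies (2) to $K_{w_i,h_k}$ for $1\le i\le n$ and $0\le k\le n$, at level $\alpha2^{-i}/\{(k+1)(k+2)\}$. It rejects if any component rejects. It has finite-sample level $\alpha$ and uses neither $s$, $R$ nor $\gamma$.

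## 3 THEORETICAL RESULTS

We first give the rate, then the exact boundary, and finally the loss caused by positive definiteness. Limits are taken as $n\to\infty$ with $M,B,s,R,\alpha$ fixed and $\tau=\tau_n$.

### 3.1 MINIMAX RATE

**Theorem 3.1 (Cost of lost labels).** *For every sequence $\tau\to0$,*

$$\rho_0\asymp\rho_1\asymp n^{-2s/(4s+d)}\vee\tau^{s/(2s+d)}.$$

*The test (2) with one suitably chosen diffusion kernel attains this rate. If the partitions are observed, the radius against batched alternatives is instead of order $(\tau+1/n)^{2s/(4s+d)}$.*

For $\tau\asymp1/n$, the rate is $n^{-2s/(4s+d)}$ with labels and $n^{-s/(2s+d)}$ without them. At spatial scale $h$, sampling noise has order $vh^{-d/2}$, whereas hidden batches can create a bias of order $\tau h^{-d}$. The bias determines the rate when

$$\tau\to0,\qquad \tau\,n^{(4s+2d)/(4s+d)}\to\infty. \tag{4}$$

### 3.2 EXACT DETECTION BOUNDARY

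The constants are Euclidean. Let $\mathcal W$ be the continuous, exponentially decaying functions on $[0,\infty)$. Let $\mathcal W_s$ consist of those with $w(u)\ge1-u^s$ for all $u$. Define

$$\Lambda(w)=\sup_\mu\,(2\pi)^{-d}\int w(|\xi|^2)|\hat\mu(\xi)|^2d\xi,\qquad L_\gamma=\inf_{w\in\mathcal W_s}\{\Lambda(w)+\gamma\Lambda(-w)\},$$

where $\mu$ ranges over probability measures on $\mathbb R^d$. Spreading $\mu$ out shows that $\Lambda\ge0$. Put

$$\theta=\frac{2s}{2s+d},\qquad \kappa(L)^2=(L/\theta)^\theta(1-\theta)^{\theta-1},\qquad \kappa_\gamma=\kappa(L_\gamma),\qquad r_n=R^{1-\theta}(2\tau)^{\theta/2}.$$

**Theorem 3.2 (Exact boundary and adaptation).** *Assume (4), and let $\gamma\in\{0,1\}$. Then $\rho_\gamma/r_n\to\kappa_\gamma\in(0,\infty)$. More precisely:*

*(i) If $c>\kappa_\gamma$, the power of the signed multiscale test tends to one uniformly on $\mathcal A_\gamma(cr_n)$.*

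*(ii) If $0<c<\kappa_\gamma$, there are a mixture of laws in $\mathcal H_0$ with uniform marginals and a mixture of laws in $\mathcal A_\gamma(cr_n)$ whose total variation distance tends to zero. If $n\tau$ is bounded, both use only batches of size at most $1+\lceil(n-1)\tau\rceil$.*

*(iii) The constant $\kappa_0$ is the best constant in Nash's inequality of order $s$ for probability densities:*

$$\kappa_0=\sup\Big\{\|g\|_2\big/|g|_s^{d/(2s+d)}:\ g\in H^s(\mathbb R^d),\ g\ge0,\ \int g=1\Big\}.$$

Part (ii) applies to all tests, including those that use the order of the observations. Part (i) shows that under (4) adaptation costs nothing, even in the constant.

To see how little dependence is needed, allow each sample at most $m\le n/2$ hidden pairs and no larger batches. Condition (4) becomes $m/n^{4s/(4s+d)}\to\infty$. Consider any test with power at least $1-\alpha$ against i.i.d. alternatives at the classical rate. By part (ii), its worst-case size is at least $1-\alpha-o(1)$. On a surface with $s=1$, this happens as soon as $m\gg n^{2/3}$.

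The multipliers $(1-u^s)e^{-\delta u}$ with $\delta\downarrow0$ approach $\kappa_0$. For $s=1$ they give the kernel $p_a+h^2\partial_ap_a$ with $a=\delta h^2$. Its population value is the squared diffusion MMD times $1-h^2\bar\lambda_{\rm sig}(a)$, where $\bar\lambda_{\rm sig}$ is the average signal frequency of Anonymous (2027). Tight batches create energy at high frequencies, and this kernel counts that energy against the alternative.

### 3.3 THE COST OF POSITIVE DEFINITENESS

Let $\omega_d$ be the volume of the Euclidean unit ball. Put $\varpi=\omega_d/(2\pi)^d$ and $\kappa_+=\kappa(\theta\varpi)$. This is the constant associated with the nonnegative multiplier $(1-u^s)_+$. Write $\tilde K$ for $K$ centred in both variables under the uniform law.

**Proposition 3.3 (Positive definite kernels).** *Assume (4), and let $0<c<\kappa_+$.*

*(i) For large $n$ there is a law in $\mathcal H_0$ with the following property. For every continuous positive definite $K$, the mean of $U(K)$ under this law is at least its mean under some law in $\mathcal A_0(cr_n)$.*

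*(ii) Suppose also that $\liminf n\tau>0$. Let $K_n$ be nonrandom continuous positive definite kernels with $\max_x\tilde K_n(x,x)\le C\int\tilde K_n(x,x)\,dx$. For any test that rejects when $U(K_n)$ exceeds a nonrandom value, the sum of the worst-case errors over $\mathcal H_0$ and $\mathcal A_0(cr_n)$ is bounded away from zero.*

The diagonal condition holds for every isometry-invariant kernel on a homogeneous manifold, such as a circle, flat torus or sphere.

**Proposition 3.4 (Size of the loss).** *We have $\kappa_0\le\kappa_1\le\kappa_+$. Let $s=1$, and let $j_\nu$ be the first positive zero of the Bessel function $\mathrm J_\nu$. Then, as $d\to\infty$,*

$$\Big(\frac{\kappa_+}{\kappa_0}\Big)^{d+2}=\frac{(j_{d/2}/2)^d}{\Gamma(d/2+1)\Gamma(d/2+2)}=\Big(\frac e2\Big)^{d+o(d)},\qquad \Big(\frac{\kappa_+}{\kappa_1}\Big)^{d+2}\ge\Big(\frac e2\Big)^{d/2-o(d)}.$$

At a given radius, these ratios are the factors by which $1/\tau$ must increase. For a fixed batch size, they are ratios of sample sizes.

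Table 1: Constants for $s=1$, evaluated from the closed forms.

| $d$ | $\kappa_0$ | $\kappa_+$ | $(\kappa_+/\kappa_0)^{d+2}$ |
|---|---|---|---|
| 1 | 0.745 | 0.820 | 4/3 |
| 2 | 0.543 | 0.632 | 1.84 |
| 3 | 0.427 | 0.515 | 2.57 |
| 10 | 0.190 | 0.252 | 30.5 |

## 4 CONCLUDING REMARKS

The advantage of testing over estimation depends on knowing which observations are independent. When hidden batches dominate, the remaining power is governed by a Euclidean extremal problem, and curvature does not affect the constant. Signed combinations of diffusion kernels attain the boundary.

A bound on the overlap has to come from outside the data, since Theorem 3.2(ii) gives batched samples that cannot be told apart from i.i.d. samples. We do not give a closed form for $\kappa_1$, the constant when the two rates balance, or an efficient algorithm for the data-independent quantity $\Lambda_M(K)$. Batches shared by the two samples are outside the model.

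## A PRELIMINARY BOUNDS

Constants $C$ may change between lines. We use two standard consequences of the heat-kernel parametrix (Rosenberg, 1997). The first is Weyl's law, $\lambda_j\sim(j/\varpi)^{2/d}$. The second is that, for fixed $a>0$ and uniformly in $x,y$ as $h\to0$,

$$h^dp_{ah^2}(x,y)=(4\pi a)^{-d/2}\exp\{-\operatorname{dist}(x,y)^2/(4ah^2)\}+o(1). \tag{5}$$

Hence $K=K_{w,h}$ satisfies $\|K\|_1=O(1)$, $\|K\|_\infty=O(h^{-d})$ and $\|K\|_2=O(h^{-d/2})$.

The weighted arithmetic–geometric mean inequality gives, for $E,L>0$,

$$\min_{h>0}\{h^{2s}E+h^{-d}L\}=\kappa(L)^2E^{1-\theta}. \tag{6}$$

**Lemma A.1 (Batch decomposition).** *For independent $\tau$-batched samples with densities at most $B$,*

$$U(K)=K[f]+W+Z,\qquad W=\sum_I\frac{n_I(n_I-1)}{n(n-1)}K[\mu_I],$$

*where the sum runs over the batches of both samples and*

$$(\mathbb EZ^2)^{1/2}\le S(K)+3\sqrt{Bv}\,\|Kf\|_2 .$$

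*Proof.* Put $\nu_i=\delta_{X_i}-P$ and $\nu_i'=\delta_{Y_i}-Q$. Expanding gives

$$U(K)=K[f]+\frac2n\sum_iK[f,\nu_i-\nu_i']+\sum_{i\ne j}\frac{K[\nu_i,\nu_j]+K[\nu_i',\nu_j']}{n(n-1)}-\frac2{n^2}\sum_{i,j}K[\nu_i,\nu_j'].$$

In each sample, $\sum_In_I^2\le vn^2$. Independence of the batches therefore bounds the variance of the linear term by $8Bv\|Kf\|_2^2$.

Group the between-batch terms by unordered pairs $\{I,I'\}$. The groups are orthogonal, because each is conditionally centred in either batch. A group has $L^2$ norm at most $4n^{-2}n_In_{I'}B\|K\|_2$. Their sum thus has second moment at most $32B^2v^2\|K\|_2^2$.

In the within-batch terms, removing the centring changes each summand by at most $3B\|K\|_1$. The total change is at most $6B\tau\|K\|_1$.

What remains is $\sum_Ix_IU_I$, where $x_I=n_I(n_I-1)/\{n(n-1)\}$ and $U_I$ is the U-statistic of $K$ on batch $I$. Given the batch laws, the $U_I$ are independent, with means $K[\mu_I]$ and variances at most $2\|K\|_\infty^2/n_I$. Since $n_I\ge n\sqrt{x_I}$,

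$$\mathbb E\Big(\sum_Ix_IU_I-W\Big)^2\le\frac{2\|K\|_\infty^2}n\sum_Ix_I^{3/2}\le\frac{4\tau^{3/2}\|K\|_\infty^2}{n}.$$

Adding the four bounds proves the claim. □

Since $W\le2\tau\Lambda_M(K)$, Markov's inequality shows that (2) has level $\alpha$. Under $\mathcal A_\gamma$ we also have $W\ge-2\gamma\tau\Lambda_M(-K)$. Schur's test gives $\|Kf\|_2\le\|K\|_1\|f\|_2$.

**Lemma A.2 (Euclidean limits).**

*(i) For every finite exponential sum $w$, $\limsup_{h\to0}h^d\Lambda_M(K_{w,h})\le\Lambda(w)$.*

*(ii) For $g\in C_c^\infty(\mathbb R^d)$ and an orthonormal frame $e$ at $z\in M$, let $g_e(x)=h^{-d}g(e^{-1}\exp_z^{-1}(x)/h)$, extended by zero. For every $r\ge0$, $h^{d+2r}|g_e|_r^2\to|g|_r^2$ uniformly in the frame.*

*Proof.* (i) By (5), $h^dK_{w,h}=k(\operatorname{dist}/h)+o(1)$ uniformly. Here $k(|x-y|)$ is the Euclidean kernel with multiplier $w(|\xi|^2)$, a finite sum of Gaussians.

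Fix $T>0$. Let $B_z$ be the ball of radius $Th$ about $z$, and put $V=\omega_d(Th)^d$. The ball of radius $Th-\operatorname{dist}(x,y)$ about $x$ lies in $B_x\cap B_y$. Hence

$$|1-\operatorname{vol}(B_x\cap B_y)/V|\le d\operatorname{dist}(x,y)/(Th)+o(1).$$

Since $\sup_rr|k(r)|<\infty$, every probability measure $\mu$ satisfies

$$h^dK_{w,h}[\mu]\le\frac1V\int_M\iint_{B_z\times B_z}k(\operatorname{dist}/h)\,d\mu\,d\mu\,dz+\frac CT+o(1).$$

In normal coordinates on $B_z$, rescaled distances are Euclidean up to a uniform $o(1)$. The inner integral is therefore at most $(\Lambda(w)+o(1))\mu(B_z)^2$. Also $\int\mu(B_z)^2dz\le\int\mu(B_z)\,dz=(1+o(1))V$. Let $h\to0$ and then $T\to\infty$.

(ii) Along any sequence of frames, consider the measures $h^d\sum_j\langle g_e,\varphi_j\rangle^2\delta_{h^2\lambda_j}$. Their moments of order $2m$ equal $h^{d+4m}\|\Delta^mg_e\|_2^2$, which is bounded for every integer $m\ge0$. By (5), their Laplace transforms converge to that of the Euclidean spectral measure of $g$. Weak convergence and uniform integrability give convergence of the $r$th moment. □

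**Lemma A.3 (Nash's constant).** *We have $L_0=\sup_g\{|g|_0^2-|g|_s^2\}$, where $g$ ranges over probability densities in $H^s(\mathbb R^d)$, or equivalently in $C_c^\infty(\mathbb R^d)$. Moreover, $0<L_0\le L_1\le\theta\varpi$.*

*Proof.* Dilation gives $\Lambda(w(c\,\cdot))=c^{-d/2}\Lambda(w)$. Thus, for $w\in\mathcal W$ and $A,A'>0$,

$$w(u)\ge A-A'u^s\ \text{ for all }u\quad\Longrightarrow\quad L_\gamma\le A^{-1}(A'/A)^{d/(2s)}\{\Lambda(w)+\gamma\Lambda(-w)\}. \tag{7}$$

Call the supremum in the statement $L_*$. Mollification and cutoff show that the two classes of densities give the same value. Taking $\mu=g$ gives $\Lambda(w)\ge L_*$ for every $w\in\mathcal W_s$.

Conversely, let $w=(1-u^s)e^{-2\delta u}$, which is at least $1-2\delta-u^s$. The function $e^{-\delta|\xi|^2}\hat\mu$ is the Fourier transform of a probability density, so $\Lambda(w)\le L_*$. Apply (7) and let $\delta\to0$ to obtain $L_0=L_*$.

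A sufficiently dilated density shows that $L_*>0$. Finally, $w=(1-u^s)_+$ has $\Lambda(w)=\theta\varpi$ and $\Lambda(-w)=0$. □

*Proof of Theorem 3.2(iii).* By Lemma A.3 and dilation, $L_0$ is the least $L$ such that $\|g\|_2^2\le h^{2s}|g|_s^2+h^{-d}L$ for all densities $g$ and all $h>0$. Now apply (6). □

## B PROOFS FOR THE RATE AND THE UPPER BOUND

*Proof of Theorem 3.1.* **Upper bound.** Take $h=n^{-2/(4s+d)}\vee\tau^{1/(2s+d)}$ and $K=p_{h^2}$. Both $\tau$ and $n^{-2}$ are at most $h^{2s+d}$, and $n^{-1}\le h^{2s+d/2}$. Hence $v$, $S(K)$ and $\tau\Lambda_M(K)$ are all $O(h^{2s})$.

Since $e^{-u}\ge e^{-1}(1-u^s)$, we have $K[f]\ge e^{-1}(\|f\|_2^2-h^{2s}R^2)$. In Lemma A.1, $W\ge0$ and $(\mathbb EZ^2)^{1/2}\le C(h^{2s}+h^s\|f\|_2)$. Markov's inequality gives power at least $1-\alpha$ once $\|f\|_2$ exceeds a large multiple of $h^s$.

**Lower bound.** The first term follows from Ingster's construction. Put $h=n^{-2/(4s+d)}$ and choose $J\asymp h^{-d}$ disjoint balls of radius $h$. In each ball take a smooth mean-zero bump $\psi_j$ with $\|\psi_j\|_2=1$ and $\|\Delta^m\psi_j\|_\infty\le C_mh^{-2m-d/2}$. Let $Q=1$ and $f=\eta h^{s+d/2}\sum_j\pm\psi_j$, with independent uniform signs.

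Then $\|f\|_\infty\to0$ and $\|f\|_2\asymp\eta h^s$. Interpolation between orders $0$ and $2m\ge s$ gives $|f|_s\le C\eta$. The likelihood ratio of the mixture to the uniform law has second moment at most $\exp(Jn^2\eta^4h^{4s+2d}/2)\le e^{C\eta^4}$. Taking $\eta$ small proves $\rho_1\ge\rho_0\gtrsim n^{-2s/(4s+d)}$.

Every subsequence has a further subsequence on which the ratio of the second term of the rate to the first is bounded or tends to infinity. In the first case we are done. In the second, (4) holds and Theorem 3.2(ii) applies.

**Observed partitions.** By Cauchy–Schwarz, each sample has at least $1/v$ batches. Keeping one observation per batch reduces the problem to the i.i.d. case. Conversely, use batches of $1+\lfloor(n-1)\tau\rfloor$ identical copies, with one possibly smaller batch. The data then amount to $O(1/v)$ independent observations. □

*Proof of Theorem 3.2(i).* **Step 1: choice of multiplier.** Choose $w\in\mathcal W_s$ such that $L=\Lambda(w)+\gamma\Lambda(-w)$ satisfies $\kappa(L)<c$. For small rational $\delta>0$, $w(u)e^{\delta u}$ is a continuous function of $e^{-\delta u}\in[0,1]$. For any $\eta>0$, the Weierstrass theorem gives a rational exponential sum $w'$ with $w\le w'\le w+\eta e^{-\delta u}$.

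This sum lies in $\mathcal W_s$ and increases $L$ by at most $\eta(4\pi\delta)^{-d/2}$. We may therefore assume that $w$ itself is a rational exponential sum.

**Step 2: choice of scale.** By (6), the minimum of $h^{2s}R^2+2\tau Lh^{-d}$ is $\kappa(L)^2r_n^2$. It is attained at a constant multiple $h_*$ of $\tau^{1/(2s+d)}$. Condition (4) gives

$$(h_*/h_0)^{d/2}=h_*^{d/2}\{1+1/(n\tau)\}\to0,$$

and also $n^2\tau\ge n^{4s/(4s+d)}$ for large $n$. The index $k$ with $h_*\le h_k<2h_*$ thus satisfies $k\to\infty$ and $k=O(\log n)$.

Note that $K_{w(q\,\cdot),h_k}=K_{w,\sqrt q\,h_k}$. Let $q$ range over a fixed, sufficiently fine finite set of rationals in $[1/4,1]$. The test then contains a component $K=K_{w,h}$, with bounded index $i$ and $h\asymp h_*$, such that

$$h^{2s}R^2+2\tau Lh^{-d}\le c_1^2r_n^2$$

for some fixed $c_1<c$.

**Step 3: power.** This component has level $\alpha'\asymp k^{-2}$. Therefore

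$$S(K)/\sqrt{\alpha'}\le Ck\,\tau h^{-d}\{2^{-kd/2}+(n^2\tau)^{-1/4}\}=o(r_n^2).$$

Likewise $v\le vh^{-d/2}=o(r_n^2)$. By (3), $K[f]\ge\|f\|_2^2-h^{2s}R^2$. Lemmas A.1 and A.2(i) show that, under $\mathcal A_\gamma(cr_n)$, the statistic minus its critical value is at least

$$\|f\|_2^2-h^{2s}R^2-2\tau Lh^{-d}-o(r_n^2)+Z\ \ge\ (1-c_1^2/c^2-o(1))\|f\|_2^2+Z.$$

Since $(\mathbb EZ^2)^{1/2}=o(\|f\|_2^2)$ uniformly, the power tends to one uniformly. □

## C PROOF OF THE EXACT LOWER BOUND

We construct a finite Euclidean pattern and place many copies of it on $M$. We then show that batches drawn from these copies imitate a random perturbation of the marginal density.

### C.1 A LEAST FAVOURABLE PATTERN

A *pattern* consists of:

- probability densities $g^1,\dots,g^D\in C_c^\infty(\mathbb R^d)$;
- laws $\Pi_0,\Pi_1$ on the probability simplex in $\mathbb R^D$, both with mean $(1/D,\dots,1/D)$, where $\Pi_1$ charges every vertex $\mathbf e_i$;
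- a number $\gamma'\in[0,1)$ such that $F=\int aa^\top(\Pi_0-\gamma'\Pi_1)(da)$ is positive definite.

Its energies are $\mathcal E_r=\sum_{i,k}F_{ik}\langle g^i,g^k\rangle_r>0$.

**Lemma C.1 (Duality).** *If $\gamma\in\{0,1\}$ and $0<L<L_\gamma$, there is a pattern with $\gamma'\le\gamma$ and $\mathcal E_0-\mathcal E_s>L$. For $\gamma=0$ it may be taken with $D=1$.*

*Proof.* For $\gamma=0$, use Lemma A.3 with $D=1$ and $F=1$. Now let $\gamma=1$.

**Step 1: minimax.** Let $\mathcal C$ be the set of functions $\int|\hat\mu|^2\,\Theta(d\mu)$, where $\Theta$ is a subprobability measure on the probability measures of $\mathbb R^d$. Its weak-$*$ closure $\bar{\mathcal C}$ in $L^\infty$ is convex, compact and metrizable.

Fan's (1953) theorem permits the exchange of maximum and infimum for a bi-affine function on convex sets, provided the maximizing set is compact and the function is continuous on it. It yields $\Psi_0,\Psi_1\in\bar{\mathcal C}$ whose difference $\Psi=\Psi_0-\Psi_1$ satisfies

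$$(2\pi)^{-d}\int w(|\xi|^2)\Psi(\xi)\,d\xi\ge L_1\qquad\text{for all }w\in\mathcal W_s.$$

Averaging over rotations makes $\Psi_0,\Psi_1$ radial. Any nonnegative element of $\mathcal W$ may be added to $w$, so $\Psi\ge0$ almost everywhere.

Take $w=(1-u^s)e^{-\delta(u-1)_+}$ and let $\delta\downarrow0$. Monotone convergence gives the displayed inequality for $w=1-u^s$, with an absolutely convergent integral. Hence there is a density $\phi\in C_c^\infty$, concentrated near zero, such that

$$q=(2\pi)^{-d}(1-|\xi|^{2s})|\hat\phi|^2\in L^1\qquad\text{satisfies}\qquad\int q\Psi>L'$$

for some $L'>L$.

**Step 2: removal of the closure.** Define $\mathcal R\Psi=e^{-\delta|\xi|^2}(\Psi*G_\delta)$, where $G_\delta$ is the $N(0,\delta I)$ density. This operator preserves $\mathcal C$. To see this, write $e^{-\delta|x-y|^2/2}=\int\psi_z(x)\psi_z(y)\,dz$, where the $\psi_z$ are translates of a Gaussian. Then

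$$|\hat\mu|^2*G_\delta=\int|\widehat{\psi_z\mu}|^2dz,\qquad\int\Big(\int\psi_z\,d\mu\Big)^2dz\le1.$$

Multiplication by $e^{-\delta|\xi|^2}$ corresponds to convolving $\mu$ with a Gaussian law.

The operator $\mathcal R$ also preserves nonnegativity. By equicontinuity and decay, it turns bounded weak-$*$ convergence into uniform convergence. For small $\delta$ we still have $\int q\,\mathcal R\Psi>L'$. Thus, for every $\sigma>0$, there are $\Psi_0',\Psi_1'\in\mathcal C$ with

$$\Psi_0'-\Psi_1'\ge-\sigma,\qquad\int q(\Psi_0'-\Psi_1')>L'.$$

Complete the mixing measure of $\Psi_0'$ to a probability by putting the missing mass on a widely spread Gaussian. This preserves both inequalities.

Next replace the two functions by $(1-4\sigma)\Psi_0'+4\sigma$ and $(1-4\sigma)\Psi_1'+\sigma$, where the constant function corresponds to $\mu=\delta_0$. For small $\sigma$ we obtain random probability measures $\mu_0,\mu_1$ and a number $\gamma'<1$ with $\mathbb P(\mu_1=\delta_0)>0$ and

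$$\Psi'':=\mathbb E|\hat\mu_0|^2-\gamma'\,\mathbb E|\hat\mu_1|^2\ge2\sigma,\qquad\int q\Psi''>L.$$

**Step 3: discretization.** For an integer $T$, divide the torus $[0,T)^d$ into $D=T^{2d}$ cubes of side $1/T$, with centres $x_i$. Translate $\mu_\ell$ by an independent uniform vector and reduce it modulo $T$. Let $\Pi_\ell$ be the law of the resulting vector of cube masses. The conditions on means and vertices hold.

Apply Parseval's identity on the torus to the step function with values $y\in\mathbb R^D$. Since $\Psi''\ge2\sigma$, it gives $y^\top Fy\ge2\sigma|y|^2/D$.

Put $g^i=\phi(\cdot-x_i)$. Then $\mathcal E_0-\mathcal E_s=\sum F_{ik}\hat q(x_i-x_k)$, and $\hat q$ is bounded and continuous. Consider two conditionally independent draws from $\mu_\ell$. As $T\to\infty$, the probability that reduction modulo $T$ changes their difference tends to zero, and so does the rounding error. Hence $\mathcal E_0-\mathcal E_s\to\int q\Psi''>L$. □

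### C.2 PLACING THE PATTERN ON THE MANIFOLD

Fix a pattern from Lemma C.1 and $\eta\in(0,1/2)$. For a sequence $t\to0$, define $h$, $J$ and $\varepsilon$ by

$$2(1-\eta)\,t\,h^{-d-2s}\mathcal E_s=R^2,\qquad J=\lceil h^{-d}\log^2(1/h)\rceil,\qquad\varepsilon^2=Jt\asymp h^{2s}\log^2(1/h). \tag{8}$$

**Lemma C.2 (Random alternatives).** *For small $t$ there are probability densities $\mu_j^i$ on $M$, for $j\le J$ and $i\le D$, whose average is exactly $1$ and which have the following property.*

*Let $\zeta_1,\dots,\zeta_J\in\mathbb R^D$ be i.i.d. and centred, with covariance $\varepsilon^2F$. Suppose that $\mathbb E|\zeta_1|^4=O(\varepsilon^4)$ and $\max_j|\zeta_j|\to0$ in probability. Put*

$$\bar\zeta=\frac1J\sum_{j,i}\zeta_{ji},\qquad P_\zeta=\frac{1}{J(1+\bar\zeta)}\sum_{j,i}(1/D+\zeta_{ji})\mu_j^i .$$

*Let $f=P_\zeta-P_{\zeta'}$ for an independent copy $\zeta'$. With probability tending to one, $P_\zeta$ and $P_{\zeta'}$ are densities bounded by $B$, and*

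$$|f|_s\le R,\qquad\|f\|_2\ge(1-\eta)\,\kappa(L)\,R^{1-\theta}(2t)^{\theta/2}. \tag{9}$$

*Proof.* Draw $J$ independent frames $e_j$, each with a uniform base point and a uniform orthonormal basis. Let $g_j^i$ be $g^i_{e_j}$ normalized to mass one. The normalizing factors tend to one uniformly.

The average $G=(JD)^{-1}\sum g_j^i$ has expectation $1+o(1)$ uniformly on $M$. Each $g_j^i$ is $O(h^{-d})$, with Lipschitz constant $O(h^{-d-1})$. Apply Bernstein's inequality on a net of size polynomial in $1/h$. Since $Jh^d\ge\log^2(1/h)$, with probability tending to one:

- $G\le1/(1-\eta)$ everywhere;
- every point lies in at most $CJh^d$ of the supports.

Fix such frames, and set $\mu_j^i=(1-\eta)g_j^i+1-(1-\eta)G$. These are probability densities with average $1$. It follows that $\|P_\zeta-1\|_\infty\to0$ in probability. Direct substitution gives

$$P_\zeta-1=\frac{1-\eta}{1+\bar\zeta}\,(V_\zeta-\bar\zeta G),\qquad V_y=\frac1J\sum_{j,i}y_{ji}g_j^i .$$

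Cauchy–Schwarz and the bound on the supports give $|V_y|_r^2\le Ch^{-2r}|y|^2/J$ for even integers $r$. Interpolation extends this to all $r\ge0$.

Write $|V_y|_r^2=y^\top\Gamma y$. Then $\|\Gamma\|_{\rm op}\le Ch^{-2r}/J$ and $\operatorname{tr}\Gamma\le Ch^{-d-2r}/J$. Lemma A.2(ii) with polarization gives the mean below, and independence gives the variance:

$$\mathbb E|V_{\zeta-\zeta'}|_r^2\sim2t\,h^{-d-2r}\mathcal E_r,\qquad\operatorname{Var}|V_{\zeta-\zeta'}|_r^2\le C\varepsilon^4\|\Gamma\|_{\rm op}\operatorname{tr}\Gamma\le Ct^2h^{-d-4r}.$$

The variance is $O(h^d)$ times the squared mean. The correction $\bar\zeta G$ is negligible, since $\mathbb E|\bar\zeta G|_r^2\le Ct\,h^{-2r}$. The factors $1+\bar\zeta$ tend to one. For $r\in\{0,s\}$, therefore,

$$|f|_r^2=(1+o_{\mathbb P}(1))\,2(1-\eta)^2\,t\,h^{-d-2r}\mathcal E_r .$$

By (8), $|f|_s^2\to(1-\eta)R^2$ in probability, and

$$\|f\|_2^2=(1+o_{\mathbb P}(1))(1-\eta)^{1+\theta}R^{2-2\theta}(2t)^\theta\,\mathcal E_0/\mathcal E_s^{1-\theta}.$$

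Finally, (6) gives $\mathcal E_0>\mathcal E_s+L\ge\kappa(L)^2\mathcal E_s^{1-\theta}$. □

### C.3 BOUNDED BATCHES IMITATE A RANDOM INTENSITY

Let $\beta>0$ and $b=1+\lceil\beta/(1-\eta)\rceil$. For $\sigma\in[0,1]$ and a finite measure $\Pi$ on the simplex, let $\mathcal B(\sigma,\Pi)$ be the following Poisson process of batches. Batches of type $a$ occur with intensities

$$\frac\beta{\varepsilon^2}\Big(1-\frac{\sigma\beta}{b-1}\Big)\Pi(da)\ \text{ for size }1,\qquad\frac{\sigma\beta^2}{\varepsilon^2b(b-1)}\,\Pi(da)\ \text{ for size }b.$$

The members of a batch of type $a$ receive independent labels in $\{1,\dots,D\}$ with law $a$. Per unit mass of $\Pi$, the expected number of members is $\beta/\varepsilon^2$. The expected number of ordered within-batch pairs is $\sigma\beta^2/\varepsilon^2$.

**Lemma C.3 (Matching the label counts).** *Fix $A>0$. For small $\varepsilon$ and $0<\beta\le\varepsilon^{-1/4}$, there is a centred random vector $\zeta\in\mathbb R^D$ with covariance $\varepsilon^2F$, $|\zeta|\le C\sqrt\varepsilon$ and $\mathbb E|\zeta|^4\le C\varepsilon^4$, such that the vectors of label counts of*

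$$\mathcal B(1,\Pi_0)\qquad\text{and}\qquad\mathcal B\Big(\gamma',\ \Pi_1+\sum_i\zeta_i\delta_{\mathbf e_i}\Big)$$

*are within $C\varepsilon^A$ in total variation. The second law is averaged over $\zeta$. The constants do not depend on $\beta$.*

*Proof.* The second type measure is nonnegative for small $\varepsilon$, because $\Pi_1$ charges every vertex.

**Step 1: characteristic functions.** Define

$$\chi_\sigma(y)=y+\frac{\sigma\beta^2}{b(b-1)}\{(1+y/\beta)^b-1-by/\beta\}=y+\frac\sigma2y^2+\cdots.$$

Since $b-2\le2\beta$, its coefficient of order $k\ge2$ lies in $[0,2^{k-2}/k!]$. These functions are therefore uniformly bounded on the unit disc, and have analytic inverses on a fixed disc about zero.

For $\vartheta\in\mathbb R^D$, put $y_i=\beta(e^{\mathrm i\vartheta_i}-1)$ and $x_i=\chi_{\gamma'}(y_i)$. The two count vectors have characteristic functions

$$\phi_0=\exp\Big\{\varepsilon^{-2}\!\int\chi_1(a^\top y)\,d\Pi_0\Big\},\qquad\phi_1=\exp\Big\{\varepsilon^{-2}\!\int\chi_{\gamma'}(a^\top y)\,d\Pi_1\Big\}\ \mathbb Ee^{\zeta^\top x/\varepsilon^2}.$$

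Near zero, regard $y$ as a function of $x$ and set

$$H(x)=\int\chi_1(a^\top y)\,d\Pi_0-\int\chi_{\gamma'}(a^\top y)\,d\Pi_1 .$$

This function is analytic and uniformly bounded on a fixed polydisc, with real Taylor coefficients. The means of $\Pi_0$ and $\Pi_1$ agree, so $H(x)=\frac12x^\top Fx+O(|x|^3)$.

**Step 2: moment matching.** Fix a large integer $r$. Let $\ell=\lceil1/\varepsilon\rceil$ and $\delta=\varepsilon\sqrt\ell\asymp\sqrt\varepsilon$. As $\varepsilon\to0$, $H_\delta(z)=\delta^{-2}H(\delta z)$ converges to $\frac12z^\top Fz$, uniformly on the unit polydisc and in $\beta$.

Take the product Gauss–Hermite rule with $r+1$ nodes per axis, transformed by $F^{1/2}$. It has positive weights and reproduces the moments of $N(0,F)$ through degree $r$. No nonzero polynomial of degree at most $r$ vanishes on all its nodes. Hence every sufficiently small change of these moments is realized by positive weights on the same nodes.

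There is thus a random vector $Z$ on a fixed finite set such that $\log\mathbb Ee^{z^\top Z}$ and $H_\delta(z)$ have the same Taylor polynomial of degree $r$. For independent copies $Z_1,\dots,Z_\ell$, put

$$\zeta=\varepsilon\ell^{-1/2}(Z_1+\dots+Z_\ell).$$

This vector has the stated mean, covariance and bounds.

**Step 3: comparison.** If $|y|\le\varepsilon^{3/4}$, then $z=x/\delta=O(\varepsilon^{1/4})$. Cauchy's estimates give

$$\phi_1/\phi_0=\exp\big[\ell\{\log\mathbb Ee^{z^\top Z}-H_\delta(z)\}\big]=1+O(\varepsilon^{(r-3)/4}).$$

If $|y|>\varepsilon^{3/4}$, use the batches of size one. Given $\zeta$, they contribute an independent Poisson count of mean at least $\eta\beta/(2D\varepsilon^2)$ to each label. Since $\operatorname{Re}(e^{\mathrm i\vartheta_i}-1)=-|y_i|^2/(2\beta^2)$,

$$|\phi_0|,\ |\phi_1|\le\exp\{-\eta|y|^2/(4D\beta\varepsilon^2)\}\le\exp\{-\eta\varepsilon^{-1/4}/(4D)\}.$$

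By Fourier inversion, all point probabilities differ by $O(\varepsilon^{(r-3)/4})$.

Both total counts have mean $\beta/\varepsilon^2\le\varepsilon^{-3}$. They therefore exceed $\varepsilon^{-A-3}$ with probability at most $\varepsilon^A$. There are $O(\varepsilon^{-D(A+3)})$ remaining count vectors, so a sufficiently large $r$ completes the proof. □

### C.4 PROOF OF THEOREM 3.2(ii)

Choose $L<L_\gamma$ with $\kappa(L)>c$, a corresponding pattern, and a small $\eta$. In each case below, $t/\tau$ tends to a limit of the form $1-O(\eta)$. For small $\eta$, (9) then gives $\|f\|_2\ge cr_n$.

We construct one sample; the other is an independent copy. Conditioning a mixture on an event of probability $1-o(1)$ changes it by $o(1)$ in total variation, so we discard exceptional events freely. By splitting into subsequences, it suffices to treat three cases.

**Case 1: $n\tau\le2\log(1/\tau)$.** This includes bounded $n\tau$. Put

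$$\beta=(1-\eta)(n-1)\tau,\qquad t=\frac{\beta}{(1+\eta)n}.$$

Then $b=1+\lceil(n-1)\tau\rceil$. By (8), $\beta\le\varepsilon^{-1/4}$ for large $n$.

Run $J$ independent copies of either process in Lemma C.3, with $A>d/s$. The two arrays of label counts are within $CJ\varepsilon^A=o(1)$ in total variation. Replace each label $i$ from copy $j$ by an independent draw from $\mu_j^i$. Shuffle all the draws uniformly and keep the first $n$. Given the label counts, the law of this output is the same for both processes. The outputs are therefore also within $o(1)$.

It remains to check that they belong to the model. For the first process, set $\zeta=0$. Given $\zeta$, the number of draws has mean $(1+\bar\zeta)(1+\eta)n$ and variance $O(nb)$. The number of ordered within-batch pairs has mean at most $(1+\bar\zeta)(1-\eta^2)n(n-1)\tau$. Its variance is $O(b^2n^2\tau)$, which is $o(n^4\tau^2)$ by (4). With probability tending to one, there are at least $n$ draws and the retained sample satisfies (1).

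Condition on $\zeta$, on the number of batches of each size, and on the shuffle. The intensities factor into a size part and a type part. The pairs (copy $j$, type $a$) of the batches are therefore i.i.d. Their batch laws $\sum_ia_i\mu_j^i$ have mean $1$ in the first process and mean $P_\zeta$ in the second.

The first process thus gives a mixture of nulls with uniform marginals. By Lemma C.2, the second gives a mixture of alternatives. If $\gamma=0$, then $\gamma'=0$ and all its batches are singletons, as required.

For the other cases we use an elementary fact. Assign $n$ indices independently to groups with probabilities $\pi_I$, and let $\sigma=\sum\pi_I^2$. The overlap is a U-statistic with mean $\sigma$ and variance $O(\sigma^{3/2}/n+\sigma/n^2)$. Since $n^2\tau\to\infty$, it satisfies (1) with probability tending to one whenever $\sigma\le(1-\eta/2)\tau$.

**Case 2: $n\tau>2\log(1/\tau)$ and $\gamma=0$.** Here $D=1$. Put $t=(1-\eta)\tau$. Independently for each $j$, create $N_j\sim\operatorname{Poisson}(\varepsilon^{-2})$ sites with law $\mu_j^1$. List all sites in random order. Each observation picks a site uniformly and is drawn from its law.

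Given $(N_j)$, the sample is i.i.d. from $P_\zeta$, where $\zeta_j=\varepsilon^2N_j-1$. These variables satisfy the assumptions of Lemma C.2, by the Poisson moment formulas and Chernoff's bound.

Given instead the number of sites and the picks, the site laws are i.i.d. with mean $1$. The sample is then batched with uniform marginal. There are $(1+o_{\mathbb P}(1))/t$ sites, so (1) holds with probability tending to one. Up to $o(1)$, the same law is thus a mixture of both kinds.

**Case 3: $n\tau>2\log(1/\tau)$ and $\gamma=1$.** Apply Case 1 with $\tau'=(1-\eta)\tau$ and $n'=\lceil\tau^{-1}\log(1/\tau)\rceil$. These satisfy (4) and the condition of that case. Then draw $n$ observations with replacement from each sample of size $n'$. This does not increase total variation.

Condition on the original partition and on the original batch from which each draw is taken. The result is a batched sample whose batch laws are the empirical measures of the original batches. These are independent and have the original marginal as their mean. The group probabilities satisfy $\sigma\le\tau'+1/n'\le(1-\eta/2)\tau$ for large $n$. Hence (1) holds with probability tending to one. □

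Parts (i) and (ii) together give $\rho_\gamma/r_n\to\kappa_\gamma$.

## D PROOFS FOR POSITIVE DEFINITE KERNELS

*Proof of Proposition 3.3.* (i) Centring does not change the statistic, so $U(K)=U(\tilde K)$. By Mercer's theorem,

$$T:=\int\tilde K(x,x)\,dx=\sum_{j\ge1}K[\varphi_j].$$

Take the null with uniform marginals in which each sample has one batch of $\lfloor n\sqrt\tau\rfloor$ identical points, all other batches being singletons. Its mean is $\mathbb EU(K)=(2-o(1))\tau T$.

For the alternative, let $\rho=cr_n$ and $J=\lceil\rho^2/\{2(1-\eta)\tau\}\rceil$. Take $Q=1$ and $f=\rho J^{-1/2}\sum_{j=1}^J\pm\varphi_j$, with independent uniform signs. Then $\|f\|_2=\rho$, and Weyl's law gives

$$|f|_s^2\sim\rho^2(1-\theta)(J/\varpi)^{2s/d}\to R^2(c/\kappa_+)^{2/(1-\theta)}(1-\eta)^{-2s/d}.$$

The limit is below $R^2$ for small $\eta$.

By (5), $\sum_{j\le J}\varphi_j(x)^2\le e\,p_{1/\lambda_J}(x,x)\le CJ$. By Sobolev embedding, the Lipschitz constant of $f$ is at most polynomial in $J$. Hoeffding's inequality on a net gives $\|f\|_\infty=O_{\mathbb P}(\rho\sqrt{\log J})=o_{\mathbb P}(1)$. A proportion $1-o(1)$ of the sign choices therefore define laws in $\mathcal A_0(\rho)$.

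The nonnegative quantity $K[f]$ has average at most $\rho^2T/J\le2(1-\eta)\tau T$ over all signs. Some admissible choice thus has $\mathbb EU(K)=K[f]\le(2-\eta)\tau T$.

(ii) If $T=0$, the statistic vanishes identically and the errors sum to one. Otherwise, $\|\tilde K\|_\infty\le CT$, $v=O(\tau)$ and $\|\tilde Kf\|_2^2\le T\,K[f]\le2\tau T^2$. Lemma A.1 gives $\mathbb EU(K)^2=O(\tau^2T^2)$ under both laws above.

Their means differ by at least $\eta\tau T/2$. Any critical value thus lies at least $\eta\tau T/4$ below the null mean, or at least that far above the alternative mean. Cantelli's inequality bounds the corresponding error probability away from zero. □

*Proof of Proposition 3.4.* The ordering follows from Lemma A.3. Let $s=1$ and $\nu=d/2$, so that $\kappa(L)^{d+2}=(L/\theta)(1+2/d)^\nu$.

**The constant $\kappa_0$.** Carlen and Loss (1993; see also Bouin et al., 2018) proved that the best constant in $\|g\|_2^{2+4/d}\le\mathscr C\|\nabla g\|_2^2\|g\|_1^{4/d}$ is

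$$\mathscr C=\frac{(d+2)^{1+2/d}}{d\,j_\nu^2\,(2\omega_d)^{2/d}},$$

and that a nonnegative function attains it. By Theorem 3.2(iii), $\kappa_0^{d+2}=\mathscr C^\nu$. Also $\kappa_+^{d+2}=\varpi(1+2/d)^\nu$. Division gives the stated ratio. Its growth follows from Stirling's formula and $j_\nu\sim\nu$.

**The constant $\kappa_1$.** We use the following facts from Watson (1944):

$$\nu<j_\nu<j_{\nu+1},\qquad(r^{-\nu}\mathrm J_\nu)'=-r^{-\nu}\mathrm J_{\nu+1},\qquad\mathrm J_\nu(\nu)\asymp\nu^{-1/3}.$$

The indicator of the Euclidean unit ball has multiplier $w_\circ(u)=(2\pi)^\nu u^{-\nu/2}\mathrm J_\nu(\sqrt u)$. By the derivative formula, $w_\circ$ is decreasing and convex on $[0,j_{\nu+1}^2]$, and negative at the right endpoint.

That endpoint is a global minimum. Indeed, $y=r^{-\nu}\mathrm J_\nu$ solves $y''+(2\nu+1)y'/r+y=0$, so $y^2+y'^2$ is nonincreasing, and $y'(j_{\nu+1})=0$. It follows that the tangent $A-A'u$ at $u_0=\nu^2$ lies below $w_\circ$ on $[0,\infty)$, with $A,A'>0$.

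The multiplier $w=w_\circ e^{-\delta u}\in\mathcal W$ has a kernel with values in $[0,1]$. Hence $\Lambda(w)\le1$ and $\Lambda(-w)=0$. It converges uniformly to $w_\circ$ as $\delta\to0$, so (7) gives $L_1\le A^{-1}(A'/A)^\nu$. Therefore

$$\kappa_1^{-(d+2)}\ge\theta A\{(1-\theta)A/A'\}^\nu=\max_{u\ge0}u^\nu(A-A'u)\ge u_0^\nu w_\circ(u_0)=(2\pi\nu)^\nu\mathrm J_\nu(\nu).$$

Multiplying by $\kappa_+^{d+2}\ge\varpi$ gives

$$\Big(\frac{\kappa_+}{\kappa_1}\Big)^{d+2}\ge\frac{(\nu/2)^\nu\,\mathrm J_\nu(\nu)}{\Gamma(\nu+1)}\asymp d^{-5/6}(e/2)^{d/2}.\qquad\square$$
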